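# Weak random wiring and local cortical dynamics select pinwheel density π near pattern onset

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation maps in the primary visual cortex contain about π pinwheels per squared column spacing. Random feedforward wiring from retinal mosaics produces too many pinwheels, and the standard local model of cortical self-organization annihilates them. Here, we prove that the two mechanisms together select π.

We add a frozen random bias of strength $h$ to the complex Swift–Hohenberg equation, at distance $r=\lambda h^{4/5}$ from onset and on a torus of any side at least $h^{-2/5}$, and let $h\to0$. The bias may be any statistically Euclidean-invariant field with rapidly decaying cumulants and nonzero, suitably normalized power at the column wavelength. For $\lambda\le3/4$, both the ground states and the steady states that develop from an unselective cortex approach an explicit band-pass filtered copy of the bias. They converge locally to a monochromatic Gaussian wave with pinwheel density π. For $\lambda\le1/4$, every initial condition leads to this layout.

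If the bias is also circular at the column wavelength, we determine the limiting phase diagram of the ground states. The density is exactly π for all $\lambda<\lambda_c\approx2.36$. For $\lambda>\lambda_c$, ground states are locally noisy stripes whose density is at most about $2\times10^{-4}$.

## Author Summary

The pinwheel statistics shared by distantly related mammals have been read as a signature of long-range interactions in the cortex, partly because neither retinal randomness nor local self-organization reproduces them. We show that, close to the onset of column formation, a faint and permanent retinal bias changes what a local cortical circuit builds. The retina then fixes the positions of the columns, and the cortex fixes their statistics. In the limit of weak bias the pinwheel density is π over a whole range of parameters, without any long-range interaction.

## Introduction

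Pinwheel layouts in ferret, cat, tree shrew and galago follow a common design, whose central invariant is a density close to π [1,2]. Schottdorf et al. [1] tested whether random wiring from retinal ganglion cell mosaics [3] can account for it. Hexagonal mosaics gave density $2\sqrt3$, and the disordered mosaics they examined also gave values above the data. Local self-organization errs in the other direction, because its pinwheels annihilate [4].

Suppressive long-range interactions do stabilize pinwheels [5], with a density that tends to π as their range grows [6]. Recent work extends this stabilization to other kernels and again finds that it requires sufficient range and strength [7]. Coupling to topography [8] or to ocular dominance [9] can also preserve pinwheels, but those studies do not derive the common design.

Schottdorf et al. concluded that the long-range interaction model was the only known explanation. They also proposed a problem that lies between the two rejected mechanisms: what happens when retinal biases act on a self-organizing cortex? We solve this problem for the standard local model, in the joint limit of weak bias and proximity to onset.

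The closest precedent is Brazovskii's prediction that thermal noise delays stripe formation and makes it discontinuous [10,11]. That prediction rests on a self-consistent (Hartree) approximation, and we owe the form of our answer to it. Our setting differs in that the disorder is frozen and need not be Gaussian, and the dynamics is deterministic. We prove that the self-consistent description becomes exact, identify the layout produced by each realization of the bias, and show that it persists for all time.

## Results

### A local model with a frozen retinal bias

A layout is a complex field $z$ on the torus $[0,\ell)^2$. Its preferred orientation is $\frac12\arg z$, and its zeros are the pinwheels. In units where the column spacing is $\Lambda=2\pi$, we study

$$\partial_t z=rz-(1+\Delta)^2z-|z|^2z+h\,u(x).\tag{1}$$

This is a gradient flow, and we call the global minimizers of its energy *ground states*. For $h=0<r$ they are pinwheel-free plane waves, whenever the torus admits a wave vector of length one.

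The bias $u$ is a measurable random field on $\mathbb R^2$, restricted to $[0,\ell)^2$. We assume the following throughout.

* **(A1)** Its law is invariant under translations and under $u(x)\mapsto e^{2i\alpha}u(R_{-\alpha}x)$, where $R_\alpha$ is rotation by $\alpha$. In particular $\mathbb Eu=0$.
* **(A2)** All joint cumulants of its real and imaginary parts at $x_1,\dots,x_j$ are bounded by $C_{j,p}(1+\operatorname{diam}\{x_i\})^{-p}$, for every $p$.
* **(A3)** The power spectrum $S(k)=\int\mathbb E[u(x)\bar u(0)]e^{-ik\cdot x}dx$ is positive on $|k|=1$. We absorb a constant into $h$ so that $S=4$ there.

For example, (A2) holds if $u(x)$ is any bounded function of an exponentially mixing mosaic within a fixed distance of $x$. The wiring rule may be nonlinear and may have several layers.

By (A1), the Fourier transform $\tilde S$ of $\mathbb E[u(x)u(0)]$ equals $4\varrho e^{4i\vartheta}$ at $k=(\cos\vartheta,\sin\vartheta)$, for a constant $\varrho$. We call the bias *circular* if $\varrho=0$. This holds, for instance, if its law is unchanged when all orientations are shifted by a common angle.

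We fix $\lambda\in\mathbb R$ and put

$$\delta=h^{2/5},\qquad r=\lambda\delta^2,\qquad Z=z/\delta,\qquad\tau=\delta^2t.$$

All limits are taken as $h\to0$, with an arbitrary choice of $\ell=\ell(h)\ge1/\delta$. The norm $\|\cdot\|$ is the root mean square over the torus. Steady states may be chosen in any measurable way.

A *local limit* is a limit in law of $Z(x_0+\cdot)$, with $x_0$ uniform on the torus and independent of $u$. Let $N_R$ count the zeros within distance $R$ of $x_0$. We say that the *pinwheel density is* $\rho$ if, for every $\eta>0$,

$$\lim_{R\to\infty}\limsup_{h\to0}\mathbb P\Big(\Big|\frac{\Lambda^2N_R}{\pi R^2}-\rho\Big|>\eta\Big)=0.$$

### Weak biases select pinwheel density π

Let $\mu_->0$ be the unique solution of $\mu^{-3/2}-\mu=\lambda$. For $\mu>0$ define the filtered bias

$$G_\mu=\frac h\delta\big[(1+\Delta)^2+\mu\delta^2\big]^{-1}u.\tag{2}$$

We call steady states *retina-locked* if $\|Z-G_{\mu_-}\|\to0$ in probability.

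Let $B_\varrho$ be the centered stationary Gaussian field with

$$\mathbb E[B_\varrho(x)\bar B_\varrho(0)]=J_0(|x|),\qquad
\mathbb E[B_\varrho(x)B_\varrho(0)]=\varrho\int_0^{2\pi}e^{4i\vartheta+ix\cdot(\cos\vartheta,\sin\vartheta)}\frac{d\vartheta}{2\pi}.$$

The field $B_0$ is Berry's complex random wave [12].

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Retina-locked steady states have the local limit $(2\mu_-^{3/2})^{-1/2}B_\varrho$ in $C^1_{\rm loc}$. Their pinwheel positions and charges converge in law to those of $B_\varrho$, and their pinwheel density is π.*

*(b) If $\lambda\le3/4$, ground states are retina-locked.*

*(c) If $\lambda\le1/4$, there are $c>0$ and random variables $\epsilon_h\to0$ in $L^1$ such that every solution of (1) satisfies*

$$\|Z(\tau)-G_{\mu_-}\|^2\le e^{-c\tau}\|Z(0)-G_{\mu_-}\|^2+\epsilon_h\qquad\text{for all }\tau\ge0.$$

*In particular, all steady states are then retina-locked.*

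Both ranges include positive $r$, where the unbiased cortex prefers stripes.

### The phase diagram for circular biases

For $\lambda\ge\lambda_0:=\min_{\mu>0}(\mu^{-3/2}+\mu)$, let $\mu_+$ be the larger solution of $\mu^{-3/2}+\mu=\lambda$. Put

$$e_-=-\mu_-^{-1/2}-\tfrac14\mu_-^{-3},\qquad e_+=-\mu_+^{-1/2}+\tfrac14\mu_+^{-3}-\tfrac12\lambda^2.\tag{3}$$

These two energies coincide at exactly one value $\lambda_c$ (Lemma 5). Numerically, $\lambda_c\approx2.359$.

**Theorem 2.** *Assume (A1)–(A3) and that the bias is circular.*

*(a) If $\lambda<\lambda_c$, ground states are retina-locked and have pinwheel density π.*

*(b) If $\lambda>\lambda_c$, ground states are locally tight in $C^1$, and every subsequential local limit has the form*

$$\sqrt{\mu_+}\,e^{i(\theta\cdot x+\phi)}+(2\mu_+^{3/2})^{-1/2}B_0(x).$$

*Here $\theta$ is a random unit vector, $\phi$ is a uniform phase, and $\theta,\phi,B_0$ are independent. With $\kappa=2\mu_+^{5/2}$ and modified Bessel functions $\mathrm I_0,\mathrm I_1$, the pinwheel density is*

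$$\rho(\kappa)=\pi e^{-2\kappa}\big[(1+2\kappa)\mathrm I_0(\kappa)+2\kappa\,\mathrm I_1(\kappa)\big].\tag{4}$$

At $\lambda_c$, formula (4) gives $\kappa\approx11.4$ and $\rho\approx1.9\times10^{-4}$. The density decreases as $\lambda$ increases further. Thus no value between about $2\times10^{-4}$ and π occurs for $\lambda\ne\lambda_c$.

### Development reaches the layout and preserves it

**Theorem 3.** *Assume (A1)–(A3). Suppose that $\lambda\le3/4$, or that the bias is circular and $\lambda<\lambda_c$. Let $Z(\tau)$ be the solution with $Z(0)=0$. For every $\eta>0$ there is $\tau_0$ such that*

$$\mathbb P\Big(\sup_{\tau\ge\tau_0}\|Z(\tau)-G_{\mu_-}\|>\eta\Big)\to0.$$

*Hence steady states that are limit points of this trajectory are retina-locked.*

## Discussion

### Disorder and optimization acting together

The bias feeds all wave vectors on the critical circle. When many directions are active, the cubic term acts like uniform damping by twice the mean intensity. This damping can exceed the growth rate $r$, so that no single direction takes over. What remains is the narrow filter (2), whose width is set by the dynamics.

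The planforms of the long-range interaction model, with independent uniform signs and phases, converge to $B_0$ after normalization as their order grows. This follows from the central limit theorem (see [6]). For circular biases and $\lambda<\lambda_c$, the two models therefore have the same limiting pinwheel process. Its density, its count fluctuations and its nearest-neighbor distributions cannot tell them apart.

### What would distinguish the mechanisms

A retina-locked map has correlation tending to one with the band-pass filtered bias of the same animal. Its correlation with the unfiltered bias is only $O(h^{1/5})$, by (7) below. The mechanism needs no angular correlations between retinal dipoles, and none were detected in measured mosaics [14].

### Limitations

The theorems are asymptotic and give no error bound at a given $h$. They do not show that real cortices operate in this regime. The limiting spectrum is narrow, so the measured spectral width discussed in [1] remains unexplained.

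Assumption (A2) excludes biases with lattice order, and we have not verified it for the fitted point process used in [1]. The stripes of Theorem 2(b) are a local statement. At fixed $h$, disorder may round the transition [15].

## Methods

### Rescaled energy

All norms $\|\cdot\|_p$ use normalized area, and $\langle Y,Z\rangle=\ell^{-2}\operatorname{Re}\int\bar YZ$. We write $Z_f=f(D)Z$ for the Fourier multiplier with symbol $f$, and $f^-(k)=f(-k)$. Let $T$ be the multiplier with symbol $\xi(k)=(|k|^2-1)/\delta$, and let $b=\delta^{-1/2}u$. Then (1) becomes $\partial_\tau Z=-\frac12\nabla H(Z)$, where

$$H(Z)=K(Z)-\lambda\|Z\|^2+\tfrac12\|Z\|_4^4,\qquad K(Z)=\|TZ\|^2-2\langle b,Z\rangle.\tag{5}$$

The flow is globally well posed because $H+\lambda\|\cdot\|^2$ is convex and lower semicontinuous. Since $G_\mu=(T^2+\mu)^{-1}b$, completing the square gives

$$K(Z)+\mu\|Z\|^2=\|T(Z-G_\mu)\|^2+\mu\|Z-G_\mu\|^2-\langle b,G_\mu\rangle.\tag{6}$$

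Put $\beta=\langle b,(T^2+1)^{-1}b\rangle$. Then $\langle b,Z\rangle^2\le\beta(\|TZ\|^2+\|Z\|^2)$, so $H$ is coercive and ground states exist. Testing the steady equation with $Z$ shows that every steady state satisfies

$$\|TZ\|^2+\|Z\|_4^4+|\langle b,Z\rangle|\le C(1+\beta).\tag{7}$$

The main task is a sharp lower bound on $H$ that holds for all fields, including those adapted to the bias. We bound the quartic term and $K$ separately, in terms of the same local quantities.

### Linear response to the bias

For continuous $f$ and $F$ with $|F(\xi)|\le C/(1+\xi^2)$, sums over $k\in(2\pi/\ell)\mathbb Z^2\setminus\{0\}$ satisfy

$$\frac{4\pi}{\delta\ell^2}\sum_kF(\xi(k))\,f(k/|k|)\to\int F\,d\xi\int f\,\frac{d\vartheta}{2\pi}.\tag{8}$$

For smooth $f$ and $F\in C_c^\infty$, apply Poisson summation. By stationary phase, the term indexed by $x\in\ell\mathbb Z^2\setminus\{0\}$ is $O(|x|^{-1/2}(1+\delta|x|)^{-3})$, so these terms sum to $O(\ell^{-1/2})$. The general case follows by approximation, using $\#\{|\xi|\le A\}\le CA\delta\ell^2$ for $A\ge1$.

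**Lemma 1.** *(i) Let $A$ be a deterministic, real-linear, symmetric operator with $0\le A\le C(T^2+1)^{-1}$. If $A$ is complex-linear or $u$ is circular, then*

$$\langle b,Ab\rangle-\frac2{\delta\ell^2}\operatorname{Tr}_{\mathbb R}A\to0\quad\text{in }L^2(\mathbb P).$$

*(ii) For real $F$ as in (8), the field $Y=F(T)b$ has the local limit $(\pi^{-1}\int F^2)^{1/2}B_\varrho$ in $C^0_{\rm loc}$. Every moment of $Y(x_0)$ is bounded in terms of $\sup(1+\xi^2)|F|$.*

*Proof.* (i) Regard $u$ as $\mathbb R^2$-valued. By (A2), its covariance operator $\Gamma$ on the square is uniformly bounded. Expand fourth moments in cumulants and apply Schur's test to the fourth cumulant. This gives

$$\operatorname{Var}\langle b,Ab\rangle\le C(\delta\ell^2)^{-2}\operatorname{Tr}A^2=O(\delta).$$

The mean is $(\delta\ell^2)^{-1}\operatorname{Tr}(A\Gamma)$. The operator $\Gamma$ differs from its periodization by an operator of norm $o(1)$ and a bounded operator acting within distance $\sqrt\ell$ of the boundary. Both contribute $o(1)$, because $(T^2+1)^{-1}$ is translation invariant with trace $O(\delta\ell^2)$.

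The periodization has a complex-linear part with symbol $S/2$ and an antilinear part with symbol $\tilde S/2$. Modes outside any fixed neighborhood of the unit circle contribute $o(1)$, so $S$ may be replaced by 4. The antilinear part contributes zero if $A$ is complex-linear, and $o(1)$ if $u$ is circular.

(ii) Write $Y(x)=\int_{[0,\ell)^2}g(x-y)u(y)\,dy$. By (8), $\sup|g|\le C\delta^{1/2}$ and $\int|g|^2\le C$. By (A2) and Hölder's inequality, cumulants of order $j\ge2$ are $O(\int|g|^j)=O(\delta^{(j-2)/2})$.

The boundary layer changes covariances by at most a constant times the integrals of $|g(x-\cdot)|^2$ over that layer. Their mean over $x$ tends to zero. Hence, given $x_0$, the covariances converge in probability to the values given by (8), which are the stated ones. Tightness follows because $\mathbb E(\|Y\|^2+\|\Delta Y\|^2)$ is bounded. ∎

In particular, the following limits hold in $L^2(\mathbb P)$:

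$$\beta\to1,\qquad\langle b,G_\mu\rangle\to\mu^{-1/2},\qquad\|G_\mu\|^2\to\tfrac12\mu^{-3/2}.\tag{9}$$

### Local states and the quartic term

In this subsection and the next, $\delta\ell$ is bounded, and constants may depend on the bound. Consider any sequence $Z$ with $\|TZ\|+\|Z\|_4$ bounded. Weak limits, written $\rightharpoonup$, refer to the variable $X=x/\ell$ on the unit torus. We pass to subsequences as needed.

We use semiclassical measures [16]. A vector-valued sequence $U$ bounded in $L^2$ has a subsequence and a positive semidefinite matrix measure $\mathfrak m(dX,dk)$ such that $U_fU_f^*\rightharpoonup\int f^2\,\mathfrak m(\cdot,dk)$ for all real $f\in C_c^\infty$. The total trace of $\mathfrak m$ is at most $\liminf\|U\|^2$.

Apply this to $(Z,\bar Z)$. Since $\|TZ\|$ is bounded, all mass concentrates on the unit circle. Since $\|Z\|_4$ is bounded, $|Z|^2\rightharpoonup I$ for some $I\in L^2(dX)$. We obtain measures $\nu_X\ge0$ and $\omega_X$ on the circle with

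$$|Z_f|^2\rightharpoonup\nu_X(f^2),\qquad Z_fZ_{f^-}\rightharpoonup\omega_X(f^2).$$

The complex measure $\omega_X$ is even, and $|\omega_X(E)|\le\nu_X(E)$ whenever $E=-E$.

List the antipodal pairs $\{\pm\theta_i\}$ charged by $\nu_X$. Let $s_i$ and $d_i$ be their masses under $\nu_X$ and $\omega_X$. Let $n$ and $\gamma$ be the corresponding masses of the rest of the circle. The atoms describe stripes, and the rest describes a diffuse background.

We call any collection $(n,\gamma,(s_i,d_i))$ with $|\gamma|\le n$, $|d_i|\le s_i$ and $\sum s_i<\infty$ a *local state*. We write

$$s=\sum s_i,\qquad d=\sum d_i,\qquad s_{\max}=\max s_i,\qquad I=n+s,$$

$$\Phi=2I^2+|\gamma+d|^2-\sum_i\big(s_i^2+\tfrac12|d_i|^2\big).$$

Note that $\Phi\ge2I^2-\frac32s^2\ge\frac12I^2$.

**Lemma 2.** $\liminf\|Z\|_4^4\ge\int\Phi\,dX$.

The proof combines the classical $L^4$ geometry of the circle [17] with a compensated compactness argument in the spirit of [18].

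*Proof.* Let $Q(dX,dp)$ be the semiclassical measure of $|Z|^2$. Let $Q_X(dp)\,dX$ be its part that is absolutely continuous in $X$. It suffices to show $Q_X(\mathbb R^2)\ge\Phi$ almost everywhere. We treat three disjoint sets of frequencies.

*Step 1: $p=0$.* If $m(0)=1$, then $m(D)|Z|^2\rightharpoonup I$. Convexity gives $Q_X(m^2)\ge I^2$. Shrinking the support of $m$ gives $Q_X(\{0\})\ge I^2$.

*Step 2: $0<|p|<2$.* For $p$ in a compact subset of this region and $A,A'\ge1$,

$$\#\{k:|\xi(k)|\le A,\ |\xi(k-p)|\le A'\}\le CAA'.$$

If $\delta\max(A,A')$ is small, this holds because the two circles cross transversally and the lattice spacing is comparable to $\delta$. Otherwise it follows from the bound $C\min(A,A')/\delta$ for a single annulus.

With $w=(1+|\xi|)^{2/3}$, dyadic summation gives $\sum_kw(k)^{-2}w(k-p)^{-2}\le C$. By Cauchy–Schwarz,

$$\sum_p\Big(\sum_k|\hat Y(k)||\hat Y'(k-p)|\Big)^2\le C\|w(D)Y\|^2\|w(D)Y'\|^2,\tag{10}$$

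where $p$ ranges over the compact set.

Take real smooth $f,g$ supported in small discs about unit vectors $\theta_1,\theta_2$ with $\theta_2\ne\pm\theta_1$. The map $(\theta,\theta')\mapsto\theta-\theta'$ is a diffeomorphism near $(\theta_1,\theta_2)$. We can therefore define $m\in C_c^\infty$ by $m(\theta-\theta')=f(\theta)g(\theta')$ there, and by zero elsewhere.

The only other pair of unit vectors with difference $\theta-\theta'$ is $(-\theta',-\theta)$. Hence the symbol

$$m(k-k')-f(k)g(k')-g^-(k)f^-(k')$$

vanishes when $|k|=|k'|=1$. It is bounded and Lipschitz, so its modulus is at most $C\delta^{1/3}(|\xi(k)|+|\xi(k')|)^{1/3}$. By (10),

$$m(D)|Z|^2=Z_f\overline{Z_g}+Z_{g^-}\overline{Z_{f^-}}+o(1)\quad\text{in }L^2.$$

The squared modulus of the main term is

$$|Z_f|^2|Z_g|^2+|Z_{f^-}|^2|Z_{g^-}|^2+2\operatorname{Re}\big(Z_fZ_{f^-}\overline{Z_gZ_{g^-}}\big).$$

Each product has the form $U\bar V$, with $U$ built from $f,f^-$ and $V$ from $g,g^-$. Both factors are bounded in $L^2$. We claim that the weak limit of the product is the product of the weak limits.

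Fix a smooth radial cutoff $0\le\psi\le1$, equal to 1 on the unit disc and supported in the disc of radius 2. The operators $P_J=\psi(\ell D/J)$ are convolutions with kernels of uniformly bounded $L^1$ norm. Let $\varphi(X)$ be a trigonometric polynomial.

First truncate $Z$ to the modes with $|\xi|\le N$. The spectra of $U$ and $V$ then lie within $2N\delta$ of narrow double cones perpendicular to $\theta_1$ and $\theta_2$. These cones meet only at the origin. Consequently

$$\int\varphi\,U\,\overline{(1-P_J)V}\,dX=0$$

for all $J$ above a threshold that depends on $N$ and $\varphi$ but not on $\delta$.

Removing the truncation changes this integral by $O(N^{-1/3})$, uniformly in $J$. To see this, write $P_J$ as an average of translations, pair each $f$-factor with a $g$-factor, and apply Cauchy–Schwarz and (10). Translating a factor does not affect (10).

For fixed $J$, the function $P_JV$ has finitely many Fourier modes in $X$ and converges uniformly. Letting $\delta\to0$, then $J\to\infty$, then $N\to\infty$ proves the claim.

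It follows that on $0<|p|<2$, the measure $Q_X$ is the image of $\nu_X\otimes\nu_X+\omega_X\otimes\bar\omega_X$, restricted to $\theta'\ne\pm\theta$, under $(\theta,\theta')\mapsto\theta-\theta'$. Its mass is

$$I^2-\sum s_i^2+|\gamma+d|^2-\sum|d_i|^2.$$

*Step 3: $|p|=2$.* Take $\theta_0$ in a countable dense subset of the circle and a small rational $\varepsilon>0$. Put

$$f(k)=\psi\Big(\frac{k-\theta_0}{\varepsilon}\Big),\qquad g(k)=\psi\Big(\frac{k-\theta_0}{5\sqrt\varepsilon}\Big),\qquad m(p)=\psi\Big(\frac{p-2\theta_0}{4\varepsilon}\Big).$$

Unit vectors with $m(k-k')\ne0$ satisfy $|k-\theta_0|\le4\sqrt\varepsilon$ and $|k'+\theta_0|\le4\sqrt\varepsilon$. Also, $m=1$ on the spectrum of $Z_f\overline{Z_{f^-}}$. Since the spectrum of $Z$ concentrates on the circle,

$$m(D)|Z|^2=Z_f\overline{Z_{f^-}}+m(D)\big(Z_g\overline{Z_{g^-}}-Z_f\overline{Z_{f^-}}\big)+o(1)\quad\text{in }L^1.$$

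The $L^1$ norm of the kernel of $m(D)$ is bounded independently of $\varepsilon$. Moreover, $|Z_f\overline{Z_{f^-}}|=|Z_fZ_{f^-}|$. Taking weak limits of absolute values and using Cauchy–Schwarz, we get for almost every $X$

$$Q_X(m^2)^{1/2}\ge|\omega_X(f^2)|-C\sqrt I\;\nu_X\big((g-f)^2+(g^--f^-)^2\big)^{1/2}.$$

Fix $X$ and an atom $\theta_i$. Let $\varepsilon\to0$ with $|\theta_0-\theta_i|<\varepsilon$. The last term tends to zero, because $g-f$ vanishes at $\theta_i$ and its support shrinks to that point. Thus $Q_X(\{2\theta_i\})\ge|d_i|^2/4$. The same bound holds at $-2\theta_i$.

The three contributions add up to $\Phi$. ∎

### The energy gained from the bias

Define

$$q(n,\gamma)=-\tfrac34\big[(2n+2|\gamma|)^{1/3}+(2n-2|\gamma|)^{1/3}\big].$$

For a local state, $q$ means $q(n,\gamma)$ if the bias is circular, and $q(n,0)$ otherwise. In both cases,

$$q\ge q(n,0)=\sup_{\mu>0}\big(-\mu^{-1/2}-\mu n\big).\tag{11}$$

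The next lemma says that only the diffuse background gains energy from the bias.

**Lemma 3.** *Every sequence $\delta\to0$ with $\delta\ell$ bounded has a subsequence along which the following holds for almost every $u$. Every sequence $Z$ as in the preceding subsection satisfies $\liminf K(Z)\ge\int q\,dX$.*

*Proof.* Choose smooth even functions $f_1,\dots,f_J$ of the direction of $k$ with $\sum f_j^2=1$, and put $f_j(0)=J^{-1/2}$. Each can be supported on a fraction at most $\alpha=(1+1/J)/J$ of all directions.

Fix $f=f_j$, and let $\Pi$ project onto the modes with $f(k)\ne0$. Let $V(X)$ be a continuous field of positive definite real symmetric matrices acting on $\mathbb C=\mathbb R^2$. If the bias is not circular, take $V$ scalar. Let $L$ be the compression of $T^2+V$ to the range of $\Pi$. Completing the square gives

$$\|TZ_f\|^2-2\langle b_f,Z_f\rangle\ge-\langle Z_f,VZ_f\rangle-\langle b_f,L^{-1}b_f\rangle.\tag{12}$$

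We use the Golden–Thompson inequality $\operatorname{Tr}e^{-A-A'}\le\operatorname{Tr}(e^{-A}e^{-A'})$, valid for self-adjoint $A,A'$ with $e^{-A}$ of trace class and $A'$ bounded [19]. By min–max, the eigenvalues of $L$ dominate those of $T^2+N(1-\Pi)+V$. Applying the inequality and letting $N\to\infty$ gives

$$\operatorname{Tr}_{\mathbb R}e^{-\sigma L}\le\sum_{f(k)\ne0}e^{-\sigma\xi(k)^2}\int\operatorname{tr}e^{-\sigma V}dX.$$

Integrate over $\sigma>0$, and apply (8) and Lemma 1(i). With an error tending to zero in probability,

$$\langle b_f,L^{-1}b_f\rangle\le\frac\alpha2\int\operatorname{tr}V^{-1/2}\,dX+o(1).$$

Along a subsequence this holds almost surely for all $J,j$ and a countable dense family of $V$. This event does not involve $Z$.

Let $C_j(X)$ be the weak limit of the real $2\times2$ matrix $Z_{f_j}\otimes Z_{f_j}$. Its eigenvalues are $\frac12(\nu_X(f_j^2)\pm|\omega_X(f_j^2)|)$. In the non-circular case, replace it by the scalar matrix with the same trace.

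Pass to the limit in (12). By approximation we may then optimize $V$ separately at each $X$. We use

$$\sup_{v>0}\big(-vc-\tfrac\alpha2v^{-1/2}\big)=-\tfrac34\alpha^{2/3}(4c)^{1/3}$$

for each eigenvalue $c$, and sum over $j$:

$$\liminf K(Z)\ge-\tfrac34\alpha^{2/3}\int\sum_j\operatorname{tr}(4C_j)^{1/3}\,dX.$$

Fix $X$ and finitely many atomic pairs. They meet a bounded number of the supports, and those terms contribute $O(J^{-2/3}I^{1/3})$. The function $C\mapsto\operatorname{tr}C^{1/3}$ is increasing and concave. The remaining terms therefore sum to at most $J^{2/3}\operatorname{tr}(4C')^{1/3}$, where $C'$ is the matrix mass of the circle with the chosen pairs removed.

Let $J\to\infty$, and then remove more and more pairs. The lower limit of the integrand, with its prefactor, is at least $q$. The integrands are bounded below by $-CI^{1/3}$, so Fatou's lemma completes the proof. ∎

### A lower bound on tori of any size

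To detect stripes we need one more observable. Fix finitely many even symbols $0\le g_j\le1$ in $C_c^\infty$ such that at every unit vector some $g_j$ equals 1. Let $A_R$ denote averaging over discs of a fixed radius $R$, and put

$$M(Z)=\ell^{-2}\int\max_jA_R|Z_{g_j}|^2\,dx.$$

In the setting of Lemma 2, convexity of the maximum gives $\liminf M(Z)\ge\int s_{\max}\,dX$.

**Proposition 4.** *Let $a_1>0$, $a_2\in\mathbb R$ and $a_3\ge0$. Put*

$$\mathcal J(Z)=a_1K(Z)+a_2\|Z\|^2+\tfrac12\|Z\|_4^4+a_3M(Z).$$

*Let $j_*$ be the infimum of $a_1q+a_2I+\frac12\Phi+a_3s_{\max}$ over local states. Then $\mathbb E(j_*-\inf\mathcal J)_+\to0$ for every choice of $\ell\ge1/\delta$.*

*Proof.* Coercivity gives $\inf\mathcal J\ge-C(1+\beta)$. It also shows that every $Z$ with $\mathcal J(Z)\le1$ obeys (7). If $\delta\ell$ is bounded, the claim follows from Lemmas 2 and 3, the bound on $M$, and (9).

Now suppose $\delta\ell\to\infty$. Fix a large $L$, and divide the torus into equal squares whose side $\ell'$ satisfies $\delta\ell'\to L$. Shift this grid uniformly at random.

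Choose a cutoff $0\le\chi\le1$ that vanishes within $1/\delta$ of the grid and equals 1 beyond distance $2/\delta$, with $|\nabla^i\chi|\le C\delta^i$ for $i=1,2$. Each point lies in $\{\chi\ne1\}$ with probability $O(1/L)$. On that set,

$$|T(\chi Z)|\le C(|TZ|+|\nabla Z|+|Z|).$$

We also have $\|\nabla Z\|^2\le\|Z\|^2+\delta\|Z\|\|TZ\|$. Averaging over the shift therefore gives, whenever $\mathcal J(Z)\le1$,

$$\operatorname{avg}\mathcal J(\chi Z)\le\mathcal J(Z)+C(1+\beta)L^{-1/2}.$$

Here the linear term is bounded using $\beta$, and $M$ is bounded using $|M(Y)-M(Z)|\le C\|Y-Z\|(\|Y\|+\|Z\|)$. The constant does not depend on $L$.

On each square, $\chi Z$ defines a periodic field. The value $\mathcal J(\chi Z)$ is the average of the corresponding functionals on the small tori, up to an error $o(1)\|Z\|^2$ from the rapidly decaying kernels in $M$.

By stationarity, the bounded case applies to every square that does not cross the boundary of $[0,\ell)^2$. The other squares form a vanishing fraction. Their values of $\beta$ have bounded means, because the covariance operator of $u$ is bounded. Hence $\limsup\mathbb E(j_*-\inf\mathcal J)_+\le CL^{-1/2}$. Let $L\to\infty$. ∎

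### Minimizing over local states

**Lemma 5.** *The equation $e_-=e_+$ has a unique solution $\lambda_c$. Put $(\mu,s_*,e_*)=(\mu_-,0,e_-)$ for $\lambda<\lambda_c$, and $(\mu,s_*,e_*)=(\mu_+,\mu_+,e_+)$ for $\lambda>\lambda_c$. Put $n_*=\frac12\mu^{-3/2}$. Then*

$$e=q(n,\gamma)-\lambda I+\tfrac12\Phi$$

*has infimum $e_*$ over local states. Along every minimizing sequence, $(n,\gamma,s,d,s_{\max})\to(n_*,0,s_*,0,s_*)$.*

*Proof.* Merging all atoms into a single atom $(s,d)$ lowers $e$ by

$$\tfrac12\sum_{i\ne j}\big(s_is_j+\tfrac12\operatorname{Re}d_i\bar d_j\big)\ge\tfrac14s(s-s_{\max}).$$

On one-atom states $e$ is continuous and coercive. It therefore suffices to identify its minimizer among these states and to show that it is unique.

Replacing $(\gamma,d)$ by $(-|\gamma|,|d|)$ does not increase $e$, so take both real. Let

$$e_0(n,s)=q(n,0)-\lambda(n+s)+(n+s)^2-\tfrac12s^2$$

be the value at $\gamma=d=0$. Direct expansion gives

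$$2e-e_0(n,s)-\tfrac12e_0(n+\gamma,s+d)-\tfrac12e_0(n-\gamma,s-d)=q(n,\gamma)-q(n,0).$$

At a minimizer the left side is at most zero. The right side is positive unless $\gamma=0$. Thus $\gamma=0$, and $(n,s)$ and $(n,s\pm d)$ all minimize $e_0$. Strict convexity in $s$ forces $d=0$.

Write $2n=y^3$. The optimal $s$ is $(\lambda-y^3)_+$. The resulting function of $y$ has derivative $\frac32(y^2|y^3-\lambda|-1)$. Its local minima lie at $y^{-2}=\mu_-$ and, if $\lambda>\lambda_0$, at $y^{-2}=\mu_+$. Their values are those in (3).

Along either branch $de/d\lambda=-(n+s)$. Therefore

$$\frac d{d\lambda}(e_--e_+)=\tfrac12(\mu_+-\mu_-)>0,$$

since $\mu_+^{-3/2}<\lambda<\mu_-^{-3/2}$. At $\lambda_0$ the second branch is an inflection point, so $e_-<e_+$. As $\lambda\to\infty$, we have $e_-\sim-\lambda^2/4$ and $e_+\sim-\lambda^2/2$. Hence the branches cross exactly once. ∎

Both branch energies are attained in the limit. By (8) there are lattice vectors $k_0$ with $\xi(k_0)\to0$. Let $\phi$ be an independent uniform phase. Lemma 1, (6) and (9) give, for all $\mu>0$ and $s\ge0$,

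$$\mathbb E\,H\big(G_\mu+\sqrt s\,e^{i(k_0\cdot x+\phi)}\big)\to e_0\big(\tfrac12\mu^{-3/2},s\big).\tag{13}$$

This does not require circularity, since $\mathbb E B_\varrho(0)^2=0$.

### Pinwheels of the local limits

Steady states solve

$$(1+\Delta)^2Z=\delta^2(\lambda Z-|Z|^2Z)+\delta^{3/2}u.$$

By (7) and interior elliptic estimates, $Z(x_0+\cdot)$ is bounded in probability in $W^{4,4/3}$ on every disc. It is therefore tight in $C^1_{\rm loc}$.

Suppose a local limit has the form $Y=\sqrt s\,e^{i(\theta\cdot x+\phi)}+\sqrt n\,B_\varrho$, with $n>0$ and independent components as in Theorem 2. Condition on $\theta$ and $\phi$.

A smooth Gaussian field $\mathbb R^2\to\mathbb R^2$ with nondegenerate one-point laws almost surely has only nondegenerate zeros, and none on a given circle. Its zero intensity is $p_{Y(x)}(0)\,\mathbb E[|\det DY(x)|\mid Y(x)=0]$ [20]. Nondegenerate zeros and their signs persist under $C^1$ perturbations. Thus the charged pinwheel process converges in law.

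The variables $B_\varrho(0)$, $\partial_\theta B_\varrho(0)$ and $\partial_{\theta^\perp}B_\varrho(0)$ are independent circular Gaussians with variances $1,\frac12,\frac12$. The terms involving $\varrho$ vanish, because $e^{4i\vartheta}$ is orthogonal to trigonometric polynomials of degree two (compare [13]). With $\kappa=s/n$, this gives

$$p_{Y(x)}(0)=\frac{e^{-\kappa}}{\pi n},\qquad\mathbb E|\det DY|=\sqrt{\frac n{2\pi}}\;\mathbb E|\partial_\theta Y|.$$

The mean of the Rice distribution is

$$\mathbb E|\partial_\theta Y|=\sqrt{\frac{\pi n}8}\;e^{-\kappa}\big[(1+2\kappa)\mathrm I_0(\kappa)+2\kappa\,\mathrm I_1(\kappa)\big].$$

Multiplying the intensity by $\Lambda^2=4\pi^2$ yields (4). At $\kappa=0$ it is the known value π [4,12]. Also,

$$\rho'(\kappa)=\pi e^{-2\kappa}[(1-2\kappa)\mathrm I_1-2\kappa\mathrm I_0]<0\qquad(\kappa>0),$$

because $\mathrm I_1\le\kappa\mathrm I_0/2$.

The covariances of $B_\varrho$ tend to zero, so this field is mixing. Hence $Y$ is ergodic for each fixed $\theta$. The ergodic theorem then gives pinwheel density $\rho(\kappa)$ in the sense defined in Results.

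### Proof of Theorem 1

Part (a) follows from Lemma 1(ii) and the preceding subsection.

For (b), put $\mu=\mu_-$, $n_*=\frac12\mu^{-3/2}$ and $G=G_\mu$. Then $\lambda=2n_*-\mu$. The condition $\mu>n_*$ is equivalent to $\lambda<2^{-2/5}\approx0.758$, so it holds for $\lambda\le3/4$. Split the energy as

$$H=\mathcal J+\Big(1-\frac{n_*}\mu\Big)\big(K+\mu\|Z\|^2\big),\qquad\mathcal J=\frac{n_*}\mu K-n_*\|Z\|^2+\tfrac12\|Z\|_4^4.$$

By (11), the local functional belonging to $\mathcal J$ is at least

$$-3n_*^2+\big[n_*s+(I-n_*)^2-\tfrac34s^2\big].$$

The bracket is nonnegative if $s\le n_*$. If $s>n_*$, then $I\ge s$ shows that it is at least $(s/2-n_*)^2$. Proposition 4, (6) and (9) now give

$$H(Z)\ge e_-+(\mu-n_*)\|Z-G\|^2-o(1)\qquad\text{for all }Z.\tag{14}$$

The error is independent of $Z$ and tends to zero in $L^1$. Together, (13) and (14) imply $H(G)\to e_-$ in $L^1$. Ground states have $H(Z)\le H(G)$, which proves (b).

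For (c), convexity of $H+\lambda\|\cdot\|^2$ gives, along every solution,

$$\frac d{d\tau}\|Z-G\|^2=-\langle\nabla H(Z),Z-G\rangle\le H(G)-H(Z)+\lambda\|Z-G\|^2.\tag{15}$$

By (14), the right side is at most $-c\|Z-G\|^2+o(1)$, with $c=2\mu-3n_*$. This constant is positive when $\lambda<\frac13(3/4)^{2/5}\approx0.297$. Grönwall's inequality proves (c). ∎

### Proof of Theorem 2

Use the notation of Lemma 5, and put $G=G_\mu$. Proposition 4 and (13) give $\min H\to e_*$ in $L^1$.

Let $O$ be a linear combination of $K$, $\|Z\|^2$ and $M$, with a nonnegative coefficient of $M$. Let $O_*$ be the same combination of $q(n_*,0)$, $n_*+s_*$ and $s_*$. By Lemma 5 and coercivity, the local infimum belonging to $H+\varepsilon O$ is $e_*+\varepsilon O_*+o(\varepsilon)$ as $\varepsilon\downarrow0$. Proposition 4 therefore gives, for every $\eta>0$,

$$O_*-O(Z)\le\eta+C_\eta(H(Z)-e_*)+o(1)\qquad\text{for all }Z,\tag{16}$$

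with an error that tends to zero in $L^1$.

Take $O=-K-\mu\|Z\|^2$, and use (6) and (9). We obtain

$$\|Z-G\|^2\le s_*+\eta+C_\eta(H(Z)-e_*)+o(1).\tag{17}$$

Since $s_*=0$ for $\lambda<\lambda_c$, this proves (a).

For (b), apply (16) to ground states with $O=\pm K$, $O=\pm\|Z\|^2$ and $O=M$. Together with the convergence of the energy, this gives

$$\mathbb E\|Z\|_4^4\to s_*^2+4s_*n_*+2n_*^2,\qquad\liminf\mathbb EM(Z)\ge s_*.\tag{18}$$

Let $(Y,G_\infty)$ be a joint subsequential local limit of $(Z,G)$. It is stationary, both fields solve $(1+\Delta)Y=0$, and $G_\infty$ has the law of $\sqrt{n_*}B_0$. Put $W=Y-G_\infty$. By (17) and Fatou's lemma, $\mathbb E|W(0)|^2\le s_*$.

Decompose the joint law into ergodic components. Write $\nu^Y$ and $\nu^W$ for the spectral measures within a component. The fourth-moment bound lets us pass $M$ to the local limit. Sending $R\to\infty$ and using the ergodic theorem gives

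$$\mathbb E\max_j\nu^Y(g_j^2)\ge s_*.$$

Now choose the $g_j$ with supports in antipodal pairs of discs whose radii tend to zero. We obtain $\mathbb E\max_\theta\nu^Y(\{\pm\theta\})\ge s_*$.

The field $G_\infty$ is ergodic, so it has the same law in almost every component. Its spectral measure has no atoms. Thus $\nu^Y$ and $\nu^W$ have the same atoms, and

$$s_*\le\mathbb E\max_\theta\nu^W(\{\pm\theta\})\le\mathbb E|W(0)|^2\le s_*.$$

It follows that $W=ae^{i\theta\cdot x}+a'e^{-i\theta\cdot x}$ in almost every component.

Next we use a standard disjointness argument [21]. Within a component, functions of $(a,a')$ lie in the closed span of eigenfunctions of the translations. Centered functions of the mixing field $G_\infty$ are orthogonal to that span. Hence $W$ and $G_\infty$ are independent within each component. They are independent overall, because the law of $G_\infty$ does not depend on the component.

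Independence gives

$$\mathbb E|Y(0)|^4=\mathbb E|W(0)|^4+4s_*n_*+2n_*^2.$$

By (18) and Fatou's lemma, $\mathbb E|W(0)|^4\le s_*^2=(\mathbb E|W(0)|^2)^2$. Thus $|W|^2\equiv s_*$, and $aa'=0$. Stationarity makes the phase of the remaining wave uniform given its direction. The density was computed above. ∎

### Proof of Theorem 3

Put $\mu=\mu_-$ and $G=G_\mu$. We first follow the trajectory for a finite time, and then trap it by its energy.

*Step 1: a self-consistent equation.* Let $g(\tau,\xi)$ solve

$$\partial_\tau g=1-(\xi^2+m)g,\qquad m=2n-\lambda,\qquad n=\frac1\pi\int g^2d\xi,\qquad g(0,\cdot)=0.$$

Up to a factor of two in time, this is the gradient flow in $L^2(d\xi/\pi)$ of the coercive, semiconvex functional $\pi^{-1}\int(\xi^2g^2-2g)\,d\xi-\lambda n+n^2$. Hence $n$ stays bounded and $\int_0^\infty\|\partial_\tau g\|_{L^2}^2d\tau<\infty$. Duhamel's formula shows that $g$ is continuous, with $0\le g\le C/(1+\xi^2)$ on bounded time intervals.

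Choose times $\tau_i\to\infty$ at which $\partial_\tau g\to0$ in $L^2$ and $m\to m_\infty$. If $m_\infty<0$, then $\partial_\tau g\ge1$ on a fixed interval about zero, which is impossible. If $m_\infty=0$, a subsequence of $g$ tends to $\xi^{-2}$ almost everywhere, which contradicts the bound on $n$.

So $m_\infty>0$, and $g(\tau_i)\to(\xi^2+m_\infty)^{-1}$ in $L^2$. The relation $m=2n-\lambda$ then forces $m_\infty=\mu$.

*Step 2: comparison on bounded time intervals.* Put $Y=g(\tau,T)b$ and $U=|Y|^2Y-2n(\tau)Y$. By Lemma 1(ii), $U$ converges locally, together with its moments, to a Wick cube of a Gaussian wave.

By Wick's formula, the spectral measure of this cube is bounded by a multiple of the triple convolution of arc length on the unit circle. That convolution is absolutely continuous, so it gives the circle no mass.

For every smooth cutoff $\zeta$ equal to 1 near the circle, $(1+\xi^2)^{-1}\le\zeta^2+C_\zeta\delta^2$. Letting $\delta\to0$ and then shrinking the support of $\zeta$, we obtain

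$$\mathbb E\langle U,(T^2+1)^{-1}U\rangle\to0,$$

with a uniform bound on bounded time intervals.

The difference $Z-Y$ satisfies

$$\partial_\tau(Z-Y)=(\lambda-T^2)(Z-Y)-(|Z|^2Z-|Y|^2Y)-U.$$

The cubic map is monotone, so

$$\frac d{d\tau}\|Z-Y\|^2\le(2\lambda+1)\|Z-Y\|^2+\langle U,(T^2+1)^{-1}U\rangle.$$

Thus $\mathbb E\|Z(\tau_i)-Y(\tau_i)\|^2\to0$ for each $i$. By Lemma 1(i), $\|Z(\tau_i)-G\|^2$ converges in probability to $\pi^{-1}\int(g(\tau_i)-(\xi^2+\mu)^{-1})^2d\xi$. By Step 1, this limit is arbitrarily small for large $i$.

*Step 3: trapping.* Multiply (15) by $e^{-\lambda(\tau-\tau_i)}$ and integrate over $[\tau_i,\tau_i+1]$. Since $H$ decreases along the flow,

$$H(Z(\tau))-H(G)\le C\|Z(\tau_i)-G\|^2\qquad\text{for all }\tau\ge\tau_i+1,$$

where $C$ depends only on $\lambda$.

In both cases of the theorem, (13) and the lower bound on $\min H$ give $H(G)\to e_-$ in $L^1$. Apply (14) in the first case and (17) in the second. Choosing $i$ large and $\tau_0=\tau_i+1$ completes the proof. ∎

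## References

1. Schottdorf M, Keil W, Coppola D, White LE, Wolf F (2015). Random wiring, ganglion cell mosaics, and the functional architecture of the visual cortex. arXiv:1510.00332.
2. Kaschube M, Schnabel M, Löwel S, Coppola DM, White LE, Wolf F (2010). Universality in the evolution of orientation columns in the visual cortex. Science 330:1113.
3. Paik SB, Ringach DL (2011). Retinal origin of orientation maps in visual cortex. Nat Neurosci 14:919.
4. Wolf F, Geisel T (1998). Spontaneous pinwheel annihilation during visual development. Nature 395:73.
5. Wolf F (2005). Symmetry, multistability, and long-range interactions in brain development. Phys Rev Lett 95:208701.
6. Kaschube M, Schnabel M, Wolf F (2008). Self-organization and the selection of pinwheel density in visual cortical development. arXiv:0801.3651.
7. Wolf F, Schmidt KE, Keil W. Robustness of pinwheel stabilization by long-range interactions. arXiv:2612.45576.
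8. Lee HY, Yahyanejad M, Kardar M (2003). Symmetry considerations and development of pinwheels in visual maps. arXiv:cond-mat/0312539.
9. Reichl L, Löwel S, Wolf F (2009). Pinwheel stabilization by ocular dominance segregation. arXiv:0807.3809.
10. Brazovskii SA (1975). Phase transition of an isotropic system to a nonuniform state. Sov Phys JETP 41:85.
11. Hohenberg PC, Swift JB (1995). Metastability in fluctuation-driven first-order transitions: nucleation of lamellar phases. arXiv:patt-sol/9501004.
12. Berry MV, Dennis MR (2000). Phase singularities in isotropic random waves. Proc R Soc A 456:2059.
13. Schnabel M, Kaschube M, Löwel S, Wolf F (2007). Random waves in the brain: symmetries and defect generation in the visual cortex. Eur Phys J Spec Top 145:137.
14. Schottdorf M, Eglen SJ, Wolf F, Keil W (2014). Can retinal ganglion cell dipoles seed iso-orientation domains in the visual cortex? arXiv:1306.2808.
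15. Aizenman M, Wehr J (1990). Rounding effects of quenched randomness on first-order phase transitions. Commun Math Phys 130:489.
16. Gérard P, Markowich PA, Mauser NJ, Poupaud F (1997). Homogenization limits and Wigner transforms. Comm Pure Appl Math 50:323.
17. Zygmund A (1974). On Fourier coefficients and transforms of functions of two variables. Studia Math 50:189.
18. Tartar L (1979). Compensated compactness and applications to partial differential equations. In: Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV. Pitman.
19. Simon B (2005). Trace Ideals and Their Applications, 2nd ed., Chapter 8. AMS.
20. Azaïs JM, Wschebor M (2009). Level Sets and Extrema of Random Processes and Fields, Chapter 6. Wiley.
21. Furstenberg H (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math Systems Theory 1:1.
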